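\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Sf}{\mathcal{S}}
\newcommand{\tx}{\tilde x}
\newcommand{\tz}{\tilde z}
\newcommand{\bz}{\bar z}

\begin{document}

\title{A short proof of the improved pointwise iteration-complexity of a regularized ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Gon\c calves, Melo and Monteiro that their dynamic regularized alternating direction method of multipliers (DR-ADMM) reaches a residual of size $\rho$ in $\mathcal{O}(\rho^{-1}\log(\rho^{-1}))$ iterations for every stepsize in $(0,(1+\sqrt5)/2)$. The proof uses no hybrid proximal extragradient framework, does not need the regularized problems to have solutions, and treats all stepsizes with one explicit potential function. Its main point is that the regularization supplies all the slack that the estimates require. The resulting bound has explicit constants and also holds for the stepsize $(1+\sqrt5)/2$.
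\end{abstract}

\section{Introduction}

Our aim is to simplify the complexity analysis of a regularized alternating direction method of multipliers (ADMM) for the problem
\begin{equation}\label{prob}
\inf\{f(y)+g(s): Cy+Ds=c\}.
\end{equation}
Here $\Sf$, $\Y$ and $\X$ are finite-dimensional real inner product spaces, the functions $f:\Y\to(-\infty,\infty]$ and $g:\Sf\to(-\infty,\infty]$ are proper, closed and convex, the maps $C:\Y\to\X$ and $D:\Sf\to\X$ are linear, and $c\in\X$.

The ADMM goes back to \cite{GaMe,GlMa}, and the classical range $(0,(1+\sqrt5)/2)$ for its stepsize $\theta$ goes back to \cite{FoGl}. Its standard complexity bounds for a tolerance $\rho$ are $\mathcal{O}(\rho^{-1})$ for averaged iterates and $\mathcal{O}(\rho^{-2})$ for the iterates themselves (see \cite{GMM2,HeYu,MoSv}). Gon\c calves, Melo and Monteiro \cite{GMM} nearly closed this gap by means of a dynamic regularized variant, the DR-ADMM. Their main result \cite[Theorem~4.1]{GMM} is a pointwise bound $\mathcal{O}(\rho^{-1}\log(\rho^{-1}))$ for every $\theta$ in the classical range. The regularization scheme originates in the work of Marques Alves, Monteiro and Svaiter \cite{AMS} on hybrid proximal extragradient (HPE) methods. Later, Gon\c calves \cite{Go} allowed larger stepsizes in the presence of a suitable proximal term. Halpern-type variants of the ADMM achieve $\mathcal{O}(\rho^{-1})$ (see for example \cite{SYZZ}), but they are different algorithms and those results do not bound the iterations of the DR-ADMM.

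The two earlier proofs known to us are those of \cite{GMM} and \cite{Go}, and the second invokes the abstract complexity theorem of the first. Both show that the DR-ADMM belongs to an HPE framework with a relative error, governed by a parameter $\sigma<1$, and a summable error, governed by a parameter $\tau>0$. They treat $\theta<1$ and $\theta\ge1$ separately. In the latter case they find $(\sigma,\tau)$ through a matrix inequality and estimate the first iteration in a further lemma. They also need solutions of the regularized problems, whose existence is derived by duality in \cite{GMM} and assumed in \cite{Go}.

Like these papers, we prove geometric convergence for each value of the regularization parameter $\mu$ and then sum over $\mu$. Three observations shorten the argument.
\begin{itemize}
\item[i)] Comparing two consecutive $y$-subproblems produces a favorable term proportional to $\mu$, which is discarded in \cite[Lemma~4.6(b)]{GMM} and \cite[Lemma~3.2(c)]{Go}. If it is kept, Young's inequality with weight $1+\mu$ gives a contraction whenever $(\theta-1)^2\le 2-\theta$. There are then no parameters $\sigma,\tau$ to select and no cases. The endpoint $\theta=(1+\sqrt5)/2$, for which \cite{GMM2} gave an ergodic bound for the unregularized method, is covered as well.
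\item[ii)] The contraction does not require a solution of the regularized problem. It only requires a point that satisfies the same monotonicity inequality, and Minty's theorem provides one. One application of the Cauchy--Schwarz inequality then controls both the first iteration and the stopping test.
\item[iii)] The effect of the regularization on the final residual can be bounded by monotonicity alone, with no bound on the iterates such as \cite[Theorem~3.2(b)]{GMM}.
\end{itemize}

The other ingredients are known. The comparison of consecutive subproblems and the form of the potential come from Fortin and Glowinski \cite{FoGl}; see \cite{FPST} for the version with proximal terms. Deducing a linear rate by bounding a potential by its own decrease is standard for the ADMM (see \cite{DeYi}). Inequality \eqref{basic} below is of the kind used in projection and contraction methods \cite{He}, and factoring out the kernel of a semidefinite metric is familiar from degenerate proximal point methods \cite{BCLN}.

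Subsection~\ref{sec:not} fixes the notation and states Minty's theorem. Section~\ref{sec:mip} proves one lemma on regularized monotone inclusions. Subsection~\ref{sec:alg} states the method and the theorem, which is proved in Subsection~\ref{sec:proof}. The appendix checks that the subproblems of the method are solvable.

\subsection{Basic concepts and notation}\label{sec:not}

For $t\ge0$, let $\log^+(t):=\log\max\{t,1\}$. Let $\V$ be a finite-dimensional real inner product space. For a self-adjoint positive semidefinite operator $Q$ on $\V$, we write $\inner{z}{z'}_Q:=\inner{Qz}{z'}$ and $\|z\|_Q:=\inner{z}{z}_Q^{1/2}$. The Cauchy--Schwarz inequality holds for this form, and so does Young's inequality
\[
2\inner{z}{z'}_Q\le t\|z\|_Q^2+t^{-1}\|z'\|_Q^2\qquad\forall t>0.
\]

A set $\Gamma\subset\V\times\V$ is monotone if $\inner{v-v'}{z-z'}\ge0$ for all $(z,v),(z',v')\in\Gamma$. A set-valued operator is monotone if its graph is. An example is the subdifferential $\partial h$ of a proper convex function $h$. We denote the conjugate of $h$ by $h^*$ and the relative interior of its domain by $\ri(\dom h)$.

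Every monotone set lies in the graph of a maximal monotone operator $B$. By Minty's theorem, $I+\mu^{-1}B$ is surjective for every $\mu>0$ (see \cite{Mi} or \cite[Proposition~12.6 and Theorem~12.12]{RW}). Consequently, for every monotone set $\Gamma$, point $z_0\in\V$ and scalar $\mu>0$, there is $\bz\in\V$ such that
\begin{equation}\label{minty}
\inner{v-\mu(z_0-\bz)}{z-\bz}\ge0\qquad\forall (z,v)\in\Gamma.
\end{equation}

\section{Regularized monotone inclusions}\label{sec:mip}

This section contains the part of the argument that does not depend on the algorithm. Let $T$ be a monotone operator on a finite-dimensional real inner product space $\Z$, with $T^{-1}(0)\neq\emptyset$. Let $Q$ be a self-adjoint positive semidefinite operator on $\Z$, let $z_0\in\Z$ and $\mu>0$, and set
\begin{equation}\label{defR}
R:=\inf\{\|z_0-z^*\|_Q: z^*\in T^{-1}(0)\}.
\end{equation}
We consider triples $(z,\Delta,v)$ satisfying
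\begin{equation}\label{triple}
Qv\in T(z),\qquad v=\Delta-\mu(z-z_0).
\end{equation}
Thus $Qv$ is a residual at $z$ for $T$, and $Q\Delta$ is a residual at $z$ for the regularized operator $T+\mu Q(\cdot-z_0)$.

\begin{lemma}\label{lem:mip}
In the above setting:
\begin{itemize}
\item[(a)] every triple satisfying \eqref{triple} has $\|v\|_Q\le\|\Delta\|_Q+\mu R$;
\item[(b)] there is $\bz\in\Z$ with $\|z_0-\bz\|_Q\le R$ such that every triple satisfying \eqref{triple} has
\[
\inner{\Delta}{z-\bz}_Q\ge\mu\|z-\bz\|_Q^2.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $z^*\in T^{-1}(0)$, monotonicity gives
\[
0\le\mu\inner{v}{z-z^*}_Q=\inner{v}{\Delta+\mu(z_0-z^*)}_Q-\|v\|_Q^2.
\]
Apply the Cauchy--Schwarz inequality and take the infimum over $z^*$.

(b) The form $\inner{\cdot}{\cdot}_Q$ is an inner product on $\V:=\Z/\ker Q$, and the classes of the pairs $(z,v)$ with $Qv\in T(z)$ form a monotone set. By \eqref{minty}, there is $\bz\in\Z$ such that $\inner{v-\mu(z_0-\bz)}{z-\bz}_Q\ge0$ for all these pairs. Substituting $v=\Delta-\mu(z-z_0)$ gives the displayed inequality. Substituting $(z,v)=(z^*,0)$ with $z^*\in T^{-1}(0)$ gives $\|z_0-\bz\|_Q^2\le\inner{z_0-\bz}{z_0-z^*}_Q$, and hence $\|z_0-\bz\|_Q\le R$.
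\end{proof}

When $Q=I$ and $T$ is maximal, $\bz$ is the zero of the regularized operator, and the last step is the argument of \cite[Lemma~3.1]{AMS}.

\section{The regularized ADMM}\label{sec:admm}

The first subsection recalls the method of \cite{GMM} and states its complexity. The second gives the proof.

\subsection{The DR-ADMM and its pointwise iteration-complexity}\label{sec:alg}

From now on, $\Z:=\Sf\times\Y\times\X$. Fix scalars $\beta,\theta>0$ and self-adjoint positive semidefinite operators $H$ on $\Sf$ and $G$ on $\Y$, and define
\begin{equation}\label{defTQ}
T(s,y,x):=\begin{bmatrix}\partial g(s)-D^*x\\ \partial f(y)-C^*x\\ Cy+Ds-c\end{bmatrix},
\qquad
Q(s,y,x):=\begin{bmatrix}Hs\\ (G+\beta C^*C)y\\ x/(\beta\theta)\end{bmatrix}.
\end{equation}
The operator $T$ is monotone, because it is the sum of a subdifferential and a skew-adjoint linear map. We make the same assumptions as \cite{GMM}:
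\begin{itemize}
\item[\bf B1)] $T^{-1}(0)\ne\emptyset$;
\item[\bf B2)] some $x\in\X$ satisfies $C^*x\in\ri(\dom f^*)$ and $D^*x\in\ri(\dom g^*)$.
\end{itemize}
We use {\bf B2} only to guarantee that the subproblems below have minimizers (see Appendix~\ref{app}).

\medskip
\noindent{\bf DR-ADMM.}
\begin{itemize}
\item[(0)] Given $z_0=(s_0,y_0,x_0)\in\Z$ and $\rho>0$, set $\mu=1$.
\item[(1)] Set $\beta_1=\beta\theta/(\theta+\mu)$, $\beta_2=\beta(1+\mu)$ and $k=1$.
\begin{itemize}
\item[(a)] Put
\[
\hat s_{k-1}=\frac{s_{k-1}+\mu s_0}{1+\mu},\qquad
\hat y_{k-1}=\frac{y_{k-1}+\mu y_0}{1+\mu},\qquad
\hat x_{k-1}=\frac{\theta x_{k-1}+\mu x_0}{\theta+\mu},
\]
and let $s_k$ be any minimizer of
\begin{equation}\label{subs}
g(s)-\inner{\hat x_{k-1}}{Ds}+\frac{\beta_1}{2}\|Cy_{k-1}+Ds-c\|^2+\frac{1+\mu}{2}\|s-\hat s_{k-1}\|_H^2.
\end{equation}
\item[(b)] Put
\begin{equation}\label{deftx}
\tx_k=\hat x_{k-1}-\beta_1(Cy_{k-1}+Ds_k-c),\qquad
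u_k=\tx_k+\beta_2(C\hat y_{k-1}+Ds_k-c),
\end{equation}
and let $y_k$ be any minimizer of
\begin{equation}\label{suby}
f(y)-\inner{u_k}{Cy}+\frac{\beta_2}{2}\|Cy+Ds_k-c\|^2+\frac{1+\mu}{2}\|y-\hat y_{k-1}\|_G^2.
\end{equation}
\item[(c)] Put
\begin{equation}\label{defx}
x_k=x_{k-1}-\theta\beta(Cy_k+Ds_k-c)-\mu(\tx_k-x_0)
\end{equation}
and
\[
z_k=(s_k,y_k,x_k),\quad \tz_k=(s_k,y_k,\tx_k),\quad
\Delta_k=z_{k-1}-z_k,\quad v_k=\Delta_k-\mu(\tz_k-z_0).
\]
\item[(d)] If $\|\Delta_k\|_Q\le\rho/2$, go to (2). Otherwise increase $k$ by one and return to (a).
\end{itemize}
\item[(2)] If $\|v_k\|_Q\le\rho$, stop and output $(\tz,v)=(\tz_k,v_k)$. Otherwise halve $\mu$ and return to (1).
\end{itemize}

An \emph{iteration} is one pass through (a)--(d), and a \emph{cycle} is one execution of step (1). Every cycle starts from $z_0$ and uses a fixed $\mu\in(0,1]$.

This is the method of \cite{GMM} in vector notation. The parameter $\mathcal D$ used there is $\rho/\mu$, and the quantity $d_0$ used there is $R^2/2$, with $R$ given by \eqref{defR} and \eqref{defTQ}. The output $(s,y,\tx,\tilde b,\tilde a,\tilde q,\tilde p)$ of \cite{GMM} is recovered from $\tz=(s,y,\tx)$, $v=(\tilde b,\tilde a,\beta\theta\tilde p)$ and $\tilde q=\beta C\tilde a$, so that
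\[
Qv=(H\tilde b,\;G\tilde a+C^*\tilde q,\;\tilde p),\qquad
\|v\|_Q^2=\|\tilde b\|_H^2+\|\tilde a\|_G^2+\frac1\beta\|\tilde q\|^2+\beta\theta\|\tilde p\|^2.
\]
The following statement therefore contains \cite[Theorem~4.1]{GMM}.

\begin{theorem}\label{thm}
Let $0<\theta\le(1+\sqrt5)/2$. Then the DR-ADMM stops after at most
\begin{equation}\label{bound}
\left(1+\frac{8R}{\rho}\right)\left[3+\frac{20}{\theta}\log^+\left(\frac{24R}{\rho}\right)\right]
=\mathcal{O}\left(\left(1+\frac{\sqrt{d_0}}{\rho}\right)\left[1+\log^+\left(\frac{\sqrt{d_0}}{\rho}\right)\right]\right)
\end{equation}
iterations in total, and its output satisfies $Qv\in T(\tz)$ and $\|v\|_Q\le\rho$.
\end{theorem}

The constant implied in \eqref{bound} is an absolute constant divided by $\theta$. The constant obtained in \cite{GMM} also grows as $\theta\to0$. It grows in addition as $\theta\to(1+\sqrt5)/2$, and it depends on $\beta$ when $\theta\ge1$.

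\subsection{Proof of Theorem~\ref{thm}}\label{sec:proof}

For $\theta>0$, the hypothesis on the stepsize is equivalent to
\begin{equation}\label{golden}
(\theta-1)^2\le2-\theta,
\end{equation}
and it implies $\theta<2$. Fix a cycle, and define $b_k,a_k,p_k,q_k$ for each of its iterations by
\[
\Delta_k=(b_k,\;a_k,\;\theta\sqrt\beta\,p_k),\qquad q_k=\sqrt\beta\,Ca_k.
\]
The vectors $p_k$ and $q_k$ are those of \cite{GMM}, rescaled so that $\beta$ disappears from the estimates. We begin with the optimality conditions of an iteration. This is the computation of \cite[Lemma~4.2]{GMM}, which we include for completeness.

\begin{lemma}\label{lem:opt}
For every $k\ge1$, we have $Qv_k\in T(\tz_k)$ and $x_{k-1}-\tx_k=\sqrt\beta\,(p_k+q_k)$.
\end{lemma}

\begin{proof}
By \eqref{deftx}, the optimality conditions for \eqref{subs} and \eqref{suby} and the update \eqref{defx} read
\begin{align*}
(1+\mu)H(\hat s_{k-1}-s_k)&\in\partial g(s_k)-D^*\tx_k,\\
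(1+\mu)(G+\beta C^*C)(\hat y_{k-1}-y_k)&\in\partial f(y_k)-C^*\tx_k,\\
x_{k-1}-x_k-\mu(\tx_k-x_0)&=\theta\beta(Cy_k+Ds_k-c).
\end{align*}
The first two components of $v_k$ are $(1+\mu)(\hat s_{k-1}-s_k)$ and $(1+\mu)(\hat y_{k-1}-y_k)$, so these relations say that $Qv_k\in T(\tz_k)$. Multiplying the definition of $\tx_k$ by $\theta+\mu$ gives
\[
\theta(x_{k-1}-\tx_k)-\mu(\tx_k-x_0)=\theta\beta(Cy_{k-1}+Ds_k-c).
\]
Subtract the third relation from this one and divide by $\theta$ to obtain the identity.
\end{proof}

Thus $(\tz_k,\Delta_k,v_k)$ satisfies \eqref{triple}. With $\bz$ as in Lemma~\ref{lem:mip}(b), set $E_k:=\|z_k-\bz\|_Q^2$ for $k\ge0$. Our potential is
\[
V_k:=E_k+\eta_k,\qquad\text{where}\quad
\eta_k:=\frac{\|a_k\|_G^2+(2-\theta)\|p_k\|^2}{1+\mu}\ge0\qquad(k\ge1).
\]
The next lemma gives the three estimates that we need.

\begin{lemma}\label{lem:est}
The iterates of the cycle satisfy:
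\begin{itemize}
\item[(a)] $\max\{\|\Delta_k\|_Q^2,\,2\|p_k\|^2\}\le16E_{k-1}$ for $k\ge1$;
\item[(b)] $E_{k-1}-V_k\ge\mu\eta_k+2\mu\|\tz_k-\bz\|_Q^2+\|q_k\|^2+2\inner{p_k}{q_k}$ for $k\ge1$;
\item[(c)] $\|q_k\|^2+2\inner{p_k}{q_k}\ge\mu\|q_k\|^2-\eta_{k-1}$ for $k\ge2$.
\end{itemize}
\end{lemma}

\begin{proof}
The definition of $Q$ and the identity in Lemma~\ref{lem:opt} give
\begin{align*}
\|\Delta_k\|_Q^2&=\|b_k\|_H^2+\|a_k\|_G^2+\|q_k\|^2+\theta\|p_k\|^2,\\
\gamma_k:=\inner{\Delta_k}{z_{k-1}-\tz_k}_Q&=\|b_k\|_H^2+\|a_k\|_G^2+\|q_k\|^2+\|p_k\|^2+\inner{p_k}{q_k},
\end{align*}
and Lemma~\ref{lem:mip}(b) gives
\begin{equation}\label{basic}
\gamma_k+\mu\|\tz_k-\bz\|_Q^2\le\inner{\Delta_k}{z_{k-1}-\bz}_Q.
\end{equation}

(a) Let $r:=(\|b_k\|_H^2+\|a_k\|_G^2+\|q_k\|^2+2\|p_k\|^2)^{1/2}$, so that $r^2\ge\max\{\|\Delta_k\|_Q^2,2\|p_k\|^2\}$. Since $2\inner{p_k}{q_k}\ge-\|p_k\|^2-\|q_k\|^2$, we have $\gamma_k\ge r^2/4$. By \eqref{basic} and the Cauchy--Schwarz inequality, $r^2/4\le r\sqrt{E_{k-1}}$. Hence $r^2\le16E_{k-1}$.

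(b) Multiply \eqref{basic} by two, substitute
\begin{align*}
2\inner{\Delta_k}{z_{k-1}-\bz}_Q&=E_{k-1}-E_k+\|\Delta_k\|_Q^2,\\
2\gamma_k-\|\Delta_k\|_Q^2&=\|b_k\|_H^2+(1+\mu)\eta_k+\|q_k\|^2+2\inner{p_k}{q_k},
\end{align*}
and drop the term $\|b_k\|_H^2$.

(c) By Lemma~\ref{lem:opt}, for every $j\ge1$,
\[
\xi_j:=Ga_j+C^*(x_{j-1}-\sqrt\beta\,p_j)-\mu(G+\beta C^*C)(y_j-y_0)\in\partial f(y_j).
\]
Since $y_{k-1}-y_k=a_k$ and $x_{k-2}-x_{k-1}=\theta\sqrt\beta\,p_{k-1}$, the monotonicity of $\partial f$ yields
\[
0\le\inner{\xi_{k-1}-\xi_k}{a_k}
=\inner{a_{k-1}}{a_k}_G+(\theta-1)\inner{p_{k-1}}{q_k}+\inner{p_k}{q_k}-(1+\mu)\|a_k\|_G^2-\mu\|q_k\|^2.
\]
By Young's inequality with weight $1+\mu$ and by \eqref{golden},
\begin{equation}\label{young}
2\inner{a_{k-1}}{a_k}_G+2(\theta-1)\inner{p_{k-1}}{q_k}\le(1+\mu)\left(\|a_k\|_G^2+\|q_k\|^2\right)+\eta_{k-1}.
\end{equation}
Together these give
\begin{equation}\label{spare}
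\|q_k\|^2+2\inner{p_k}{q_k}\ge\mu\|q_k\|^2-\eta_{k-1}+(1+\mu)\|a_k\|_G^2,
\end{equation}
which implies (c).
\end{proof}

These estimates show that the quantity tested in step (d) decays geometrically.

\begin{proposition}\label{prop:rate}
For every $k\ge2$, we have $\|\Delta_k\|_Q\le12R\,e^{-\theta\mu(k-2)/20}$.
\end{proposition}

\begin{proof}
Parts (b) and (a) of Lemma~\ref{lem:est} with $k=1$, and the bound $\|q_1\|^2+2\inner{p_1}{q_1}\ge-\|p_1\|^2$, give
\[
V_1\le E_0+\|p_1\|^2\le9E_0\le9R^2.
\]
For $k\ge2$, parts (b) and (c) give
\[
V_{k-1}-V_k\ge\mu W_k,\qquad\text{where}\quad W_k:=\eta_k+\|q_k\|^2+2\|\tz_k-\bz\|_Q^2.
\]
We now compare $W_k$ with $V_k$. By \eqref{golden} and $\mu\le1$, we have $(\theta-1)^2\|p_k\|^2\le2\eta_k$. Hence, by Lemma~\ref{lem:opt},
\begin{equation}\label{gap}
\theta\|z_k-\tz_k\|_Q^2=\|q_k+(1-\theta)p_k\|^2\le\left(\|q_k\|+\sqrt{2\eta_k}\right)^2\le3W_k.
\end{equation}
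It follows that
\[
V_k\le\eta_k+2\|\tz_k-\bz\|_Q^2+2\|z_k-\tz_k\|_Q^2\le\left(1+\frac6\theta\right)W_k\le\frac8\theta W_k.
\]
Therefore $V_{k-1}\ge(1+\theta\mu/8)V_k\ge e^{\theta\mu/10}V_k$, where we used $\log(1+t)\ge4t/5$ for $t\in[0,1/4]$. Lemma~\ref{lem:est}(a) now gives $\|\Delta_k\|_Q^2\le16V_{k-1}\le144R^2e^{-\theta\mu(k-2)/10}$.
\end{proof}

It remains to count the iterations.

\begin{proof}[Proof of Theorem~\ref{thm}]
Let $L:=\log^+(24R/\rho)$. By Proposition~\ref{prop:rate}, the cycle with parameter $\mu$ ends after at most
\[
2+\left\lceil\frac{20L}{\theta\mu}\right\rceil\le\frac1\mu\left(3+\frac{20L}{\theta}\right)
\]
iterations. At its end, $\|v_k\|_Q\le\rho/2+\mu R$ by Lemma~\ref{lem:mip}(a), so the method stops if $\mu R\le\rho/2$. Hence there is a last cycle, and its parameter $\bar\mu$ satisfies $\bar\mu=1$ or $2\bar\mu R>\rho/2$. The sum of $1/\mu$ over all cycles is thus
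\[
1+2+\dots+\frac1{\bar\mu}=\frac2{\bar\mu}-1\le1+\frac{8R}{\rho},
\]
which proves \eqref{bound}. The output has the stated properties by Lemma~\ref{lem:opt} and the test in step~(2).
\end{proof}

We close by noting that the same proof covers the larger stepsizes of \cite{Go}, again with the endpoint included. Suppose that $G-\alpha\beta C^*C$ is positive semidefinite for some $\alpha\ge0$, and that
\[
0<\theta\le\frac{1-\alpha+\sqrt{\alpha^2+6\alpha+5}}{2}.
\]
Then $(\theta-1)^2\le(1+\alpha)(2-\theta)$, and in particular $\theta<2$. Beyond $\theta<2$, condition \eqref{golden} was used only in \eqref{young} and \eqref{gap}. In \eqref{young}, use the weight $(1+\mu)(1+\alpha)$ for the second product. The last term of \eqref{spare} becomes $(1+\mu)(\|a_k\|_G^2-\alpha\|q_k\|^2)$, which is still nonnegative. In \eqref{gap}, the final bound becomes $3(1+\alpha)W_k$. Hence Theorem~\ref{thm} holds for these stepsizes with $20/\theta$ replaced by $20(1+\alpha)/\theta$.

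\appendix
\section{Solvability of the subproblems}\label{app}

Up to an additive constant, each of \eqref{subs} and \eqref{suby} has the form $h(w)+\frac12\|Aw-e\|^2$ for some vector $e$, where
\[
h=g,\quad Aw=(\sqrt{\beta_1}\,Dw,\sqrt{1+\mu}\,H^{1/2}w)
\qquad\text{or}\qquad
h=f,\quad Aw=(\sqrt{\beta_2}\,Cw,\sqrt{1+\mu}\,G^{1/2}w).
\]
By {\bf B2}, the range of $A^*$ meets $\ri(\dom h^*)$. Under this condition $\psi:=h^*\circ A^*$ is proper, closed and convex, and the chain rule $\partial\psi(\lambda)=A\,\partial h^*(A^*\lambda)$ holds \cite[Theorem~23.9]{Ro}. Let $\lambda$ minimize the closed strongly convex function $\psi+\frac12\|\cdot-e\|^2$. Then $e-\lambda=Aw$ for some $w\in\partial h^*(A^*\lambda)$. Since $\partial h^*=(\partial h)^{-1}$, this gives $A^*(e-Aw)\in\partial h(w)$, so $w$ is a minimizer of the subproblem.

\end{document}
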